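# Run-Time Bias and Its Exact Correction in Asynchronous and Distributed Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous and distributed data augmentation (ADDA) spreads the missing data over $k$ workers, keeps the first draws to arrive, and cancels the rest. Its theory treats the order of arrival as unrelated to the values drawn. We ask what happens when the two are related, and whether an exact algorithm can still avoid waiting for slow workers. We bound the stationary bias of ADDA by the mutual information between draws and run times, and show that the resulting threshold is sharp. The bias can be severe: with the standard Pólya-Gamma sampler, timed by its use of random variates, ADDA is inconsistent in a logistic model. We then prove that no manager treating the samplers as black boxes can both remain exact and gain from cancellation. Finally, we show that one extra ability suffices, that of simulating the run time of the value currently held. The resulting symmetric ADDA is exact for every dependence between draws and run times. Under moment conditions, its mean waiting time and its Monte Carlo variance have bounds free of $k$. In a random-effects model, the variance of its posterior mean estimate is at most six times that of the parent algorithm.

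## 1 Introduction

A data augmentation (DA) algorithm alternates an I step, which imputes missing data given the parameter, with a P step, which draws the parameter given the completed data. When the missing data split into conditionally independent blocks, $k$ workers can share the I step, but every iteration then waits for the slowest of them. Zhou, Khare and Srivastava (2021) remove this wait. In their ADDA algorithm the manager waits for all workers only with a small probability $\epsilon$. Otherwise it proceeds once a fraction $r$ has reported, and the unfinished draws are cancelled. The main attraction of ADDA over divide-and-conquer methods is that it targets the exact posterior.

The argument for exactness lets the set of refreshed blocks depend on the current parameter, but not on the new draws; see also Roy, Khare and Hobert (2024). In the algorithm, however, this set is chosen by the clock. A sampler often takes longer to produce some values than others, and the first draws to arrive are then a selected sample. Does ADDA still target the posterior? If not, can any exact algorithm cancel its slow draws?

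Bias from run times is well known in other settings. Glynn and Heidelberger (1991) study it for independent replications under a time budget, and Reia and Fontanari (2026) for absorbing processes. There it vanishes as the budget grows. Fill (1998) designs a perfect sampler whose output is independent of its run time, and Crank and Fill (2002) prove impossibility results for such sampling from passively observed chains. Closest to our work, Murray, Singh and Lee (2021) show that a chain interrupted at a fixed clock time is length biased. They remove the bias by interleaving several chains and discarding the one in progress. These results do not cover ADDA, where selection occurs in every iteration, feeds back through the parameter, and changes the stationary distribution. The problem also differs from the stale-read bias of asynchronous Gibbs sampling (De Sa, Olukotun and Ré, 2016; Terenin, Simpson and Draper, 2020), since every draw that ADDA keeps uses the current parameter.

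Our answer has three parts, given in Section 2. Theorem 2.2 bounds the bias for any parent algorithm with a spectral gap. Theorem 2.3 shows that a manager which is exact for all black-box samplers waits at least as long as one that chooses its workers in advance. Theorem 2.4 gives an exact algorithm that escapes this lower bound by treating the old and new values symmetrically, and bounds its waiting time and asymptotic variance.

Section 3 applies these results to simple cases of two models considered by Zhou et al. (2021). In logistic regression, ADDA can shrink the parameter by a quarter however large the sample is. In a random-effects model, its bias grows like $\sqrt k$ posterior standard deviations. Section 4 discusses limitations, and the proofs are in the Supplement.

## 2 ADDA with Run Times

### 2.1 The General Framework

Let $\Pi$ be the joint posterior of the parameter $\theta$ and the missing data $D=(D_1,\dots,D_k)$. We suppress the observed data and also write $\Pi$ for its marginals. All spaces are standard Borel, and $\Pi$ has a positive density with respect to a product of $\sigma$-finite measures. Given $\theta$, the blocks are independent with laws $f_i(\cdot\mid\theta)$. The P step draws from $\pi(\cdot\mid D)$.

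Let $\gamma$ be the largest constant such that, under $\Pi$,
$$
E\operatorname{Var}\{u(D)\mid\theta\}\ge\gamma\operatorname{Var}u(D)\qquad\text{for all }u\in L^2 .
$$
This is the spectral gap of both marginal chains of the parent DA algorithm (Liu, Wong and Kong, 1994). We assume $\gamma>0$.

A *job* on worker $i$ at $\theta$ returns a value $Y_i\sim f_i(\cdot\mid\theta)$ after a run time $T_i$. A *timing law* specifies the joint distribution of $(Y_i,T_i)$ for every $i$ and $\theta$. Given $\theta$, a job is independent of the past and of the other jobs. Every run time carries an independent uniform tag that breaks ties.

Let $m=rk$ be an integer. An ADDA iteration from $(D,\theta)$ has two steps.

- **AD-I step.** Every worker starts a job at $\theta$. With probability $\epsilon$, let $S=\{1,\dots,k\}$. Otherwise the iteration is a *race*, and $S$ consists of the $m$ workers with the smallest run times. Set $D_i^+=Y_i$ for $i\in S$ and $D_i^+=D_i$ for $i\notin S$.
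- **AD-P step.** Draw $\theta^+$ from $\pi(\cdot\mid D^+)$.

The analysis of Zhou et al. (2021) applies when $Y_i$ and $T_i$ are independent given $\theta$. Nothing below contradicts it in that case.

### 2.2 Invariance and Stationary Bias

For identical workers, this independence is also necessary for the AD-I step to be valid.

**Proposition 2.1.** *Fix $\theta$, and suppose that all pairs $(Y_i,T_i)$ have the same law, $\epsilon<1$ and $2\le m\le k-1$. The AD-I step preserves $\prod_i f_i(\cdot\mid\theta)$ if and only if $Y_1$ and $T_1$ are independent.*

For a general timing law, write $I_\theta$ for mutual information at a fixed $\theta$, and define
$$
\iota=\sup_\theta\sum_{i=1}^k I_\theta(Y_i;T_i),\qquad p=\inf_{i,\theta}P(i\in S\mid\theta).
$$
If the run times are identically distributed, then $p=\epsilon+(1-\epsilon)r$.

**Theorem 2.2.** *If $p>0$, every stationary distribution $\mu$ of ADDA satisfies*
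$$
\|\mu-\Pi\|_{\mathrm{TV}}\le\sqrt{\frac{(1-\epsilon)\,\iota}{p\,\gamma}} .
$$

The proof, in Section A.2, uses a discrete-time form of the link between spectral gaps and total variation studied by Guillin, Léonard, Wu and Yao (2009). Theorem 3.2 shows that $\iota/\gamma$ is the right quantity to control.

The bound shows when machine noise protects ADDA. Suppose $T_i=C_i e^{s\eta_i}$, where $\eta_i$ is an independent standard normal variable. Suppose also that, given $\theta$, the work $C_i$ is a sum of $n/k$ independent costs, each at least $c>0$ and with variance at most $v$. The capacity bound for a Gaussian channel gives
$$
I_\theta(Y_i;T_i)\le\frac{\operatorname{Var}(\log C_i\mid\theta)}{2s^2}\le\frac{vk}{2s^2c^2n}.
$$
The bias is therefore $O\{k/\sqrt{np\gamma}\}$. This is consistent with the good accuracy that Zhou et al. (2021) report for logistic regression on the MovieLens data, where $k/\sqrt n$ is at most about $0.05$.

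### 2.3 A Lower Bound for Black-Box Managers

One might hope to remove the bias by a better selection rule. We consider a broad class of such rules.

In each iteration, a *black-box scheme* may start, replicate and cancel jobs at the current $\theta$ as it pleases. It then replaces the blocks in some set by values of finished jobs for those blocks, and performs the P step. Its decisions may use the model, external randomness, and all values and run times observed in this or earlier iterations. It is not told the timing law. Each iteration must end after finitely many jobs, almost surely.

Let $S_N$ be the set refreshed in iteration $N$. Let $W_N$ be the duration of its I step, which is at least the run time of every accepted job. For a fixed initial distribution, let $\delta_N$ be the supremum, over all timing laws, of the total variation distance between the law of $D^{(N)}$ and $\Pi$.

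We measure speed under a harmless timing law. Let $P_0$ denote probability when all run times have distribution function $F$ and are independent of the values.

**Theorem 2.3.** *Suppose all $f_i(\cdot\mid\theta)$ and $\pi(\cdot\mid D)$ are nonatomic. The following hold for every black-box scheme, every $\tau>0$ and $m=rk\ge1$.*

*(a) If the scheme starts from $\Pi$ and $\delta_1=0$, then*
$$
P_0(W_1\le\tau,\ |S_1|\ge m)\le F(\tau)^m .
$$

*(b) For every initial distribution and every $N\ge1$, if $F(\tau)<1$, then*
$$
\delta_N\ge\frac12\,P_0(W_N\le\tau,\ |S_N|\ge m)-\frac{18}{r^2k\{1-F(\tau)\}} .
$$

Equality holds in (a) for the scheme that chooses $m$ workers in advance and waits for all of them. An exact black-box scheme thus gains nothing from cancellation, even when the run times happen to be harmless. For example, if $1-F(\tau)=\tau^{-\alpha}$ for $\tau\ge1$, it needs time of order $k^{1/\alpha}$ to refresh a fixed fraction of the blocks, as does the parent.

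Part (b) shows that memory and a long burn-in do not help uniformly over timing laws. Suppose a scheme refreshes a fixed fraction of the blocks by a time at which the expected number of unfinished jobs, $k\{1-F(\tau)\}$, tends to infinity. Then its worst-case error is at least $1/2-o(1)$.

### 2.4 Symmetric ADDA

A black-box scheme cannot tell whether the value it is about to overwrite would have been slow to draw at the current parameter. We now supply this information. We also replace the two-point law for the number of awaited workers by a smoother one.

**Algorithm 1 (Symmetric ADDA).** From $(D,\theta)$:

1. Worker $i$ runs a job $(Y_i,T_i)$. Independently, it simulates a *replayed* time $T_i'$ from the conditional law of $T_i$ given $\theta$ and $Y_i=D_i$. It reports $Y_i$ at time $R_i=\max(T_i,T_i')$.
2. The manager independently draws $M\in\{1,\dots,k\}$ with
$$
P(M\ge j)=\left(\frac{k-j+1}{k}\right)^{1/3}.
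$$
It accepts the first $M$ reports and cancels the rest.
3. The manager performs the AD-P step.

On average, at least three quarters of the blocks are refreshed. Let $W$ be the time of the $M$th report.

To describe the Monte Carlo error, take $g(\theta)\in L^2(\Pi)$ with mean zero. Let $K_0$ be the transition operator of the parent's $D$-chain, and put
$$
\varphi(D)=E\{g(\theta)\mid D\},\qquad h=(I-K_0)^{-1}\varphi,\qquad \Delta_i=h(D)-h(D^{[i]}).
$$
Here $(D,\theta)\sim\Pi$, and $D^{[i]}$ is $D$ with block $i$ redrawn from $f_i(\cdot\mid\theta)$. These quantities do not involve the timing law. Let $\sigma^2_{\mathrm{sym}}(g)$ and $\sigma^2_{\mathrm{DA}}(g)$ be the limits of $N^{-1}\operatorname{Var}\sum_{t\le N}g(\theta^{(t)})$ for the stationary versions of Algorithm 1 and the parent.

**Theorem 2.4.** *For every timing law, Algorithm 1 has the following properties.*

*(a) It leaves $\Pi$ invariant. Its $D$-chain is reversible and positive semidefinite, with spectral gap at least $k^{-1/3}\gamma$.*

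*(b) In stationarity, with $\bar F(\tau)=k^{-1}\sum_iP(T_i>\tau)$,*
$$
P(W>\tau)\le\{2\bar F(\tau)\}^{1/3},\qquad EW\le5\Big(\frac1k\sum_iET_i^4\Big)^{1/4}.
$$

*(c) Its asymptotic variance satisfies*
$$
\sigma^2_{\mathrm{sym}}(g)\le\operatorname{Var}g+2\sqrt3\,\Big(k\sum_{i=1}^kE\Delta_i^4\Big)^{1/2}.
$$

For comparison, the inequality of Efron and Stein (1981) gives
$$
\sigma^2_{\mathrm{DA}}(g)=\operatorname{Var}g+2E\operatorname{Var}(h\mid\theta)\le\operatorname{Var}g+\sum_iE\Delta_i^2, \tag{1}
$$
with equality when $h$ is a sum of functions of single blocks. Up to a constant, part (c) is this bound with fourth moments in place of second moments. The factor $k^{1/3}$ from (a) does not appear. For the Pareto run times above with $\alpha>3$, part (b) reduces the wait from order $k^{1/\alpha}$ to order one.

The bound in (c) is free of $k$ when no single block has much influence on the P step. Let $H_i$ be the $L^2$ distance between the square roots of the densities $\pi(\cdot\mid D)$ and $\pi(\cdot\mid D^{[i]})$, and set $\kappa=k\max_i(EH_i^8)^{1/4}$.

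**Corollary 2.5.** *For every timing law and every mean-zero $g\in L^8(\Pi)$,*
$$
\sigma^2_{\mathrm{sym}}(g)\le\operatorname{Var}g+700\,\kappa\,\gamma^{-2}\|g\|_8^2 .
$$

Replay is simple for rejection samplers. The rejected proposals are independent of the accepted one, a fact used for other purposes by Rao, Lin and Dunson (2016). One generates the rejections as usual and charges the final trial as if it had produced $D_i$.

Machine noise need not be modeled. If run time is work multiplied by a slowdown that is independent of the draws, the worker pads its work to the larger of the actual and replayed amounts. The proof then applies conditionally on the slowdowns. Likewise, if the job and the replay together take time at most $cR_i$, reporting at $cR_i$ leaves the chain unchanged and multiplies $W$ by $c$.

The idea of imputing a sampler's internal randomness from its output appears in Fill (1998). Checking that the reverse move would also have succeeded is familiar from Neal (2003) and Zappa, Holmes-Cerfon and Goodman (2018). What is new here is the use of these ideas in a race among workers, together with bounds that hold for every timing law.

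## 3 Applications

### 3.1 Bayesian Logistic Regression

Let $y_1,\dots,y_k$ be independent Bernoulli variables with log odds $\beta_0\in(0,1)$, and give the log odds $\beta$ a uniform prior on $[-1,1]$. Each worker holds one latent variable $\omega_i\mid\beta\sim\mathrm{PG}(1,\beta)$, as might the threads of a GPU.

The workers use the sampler of Polson, Scott and Windle (2013, Section 4). It draws $4\omega_i$ by rejection from a proposal that is exponential above $0.64$ and truncated inverse Gaussian below. We measure run time by the number of uniform, exponential and normal variates consumed.

Call a draw *quick* if its first proposal comes from the exponential piece and is accepted. A quick draw uses three variates. Every other draw uses more, since the inverse Gaussian piece is itself generated by rejection.

**Theorem 3.1.** *Fix $0<r\le1/2$ and $\epsilon<1$, and let $j=\lceil5/r\rceil$. For almost every data sequence, all initial states and all iteration numbers $t_k\ge j$, ADDA satisfies*
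$$
\liminf_{k\to\infty}P\big(\beta^{(t_k)}\le\tfrac34\beta_0\big)\ge(1-\epsilon)^j .
$$
*In the same model, the constant $\kappa$ of Corollary 2.5 is bounded in $k$.*

The posterior concentrates at $\beta_0$, so ADDA is inconsistent, in stationarity as well as from any other start. For $r=0.2$ and $\epsilon=10^{-4}$, values used or suggested by Zhou et al. (2021), the lower bound exceeds $0.997$. Quick draws are the large ones, and large $\omega_i$ shrink $\beta$ towards zero.

Algorithm 1 is exact in this example. Its replay adds to the cost of the rejections the cost of one trial from the piece containing the held value.

### 3.2 Linear Mixed-Effects Modeling

Consider the one-way model $y_i\mid D_i\sim N(D_i,\nu)$ and $D_i\mid\theta\sim N(\theta,1)$, with $\nu$ known and a flat prior on $\theta$. Put $\lambda=\nu/(1+\nu)$. Then $\gamma=1-\lambda$, the posterior of $\theta$ is $N\{\bar y,1/(k\gamma)\}$, and the P step draws from $N(\bar D,1/k)$. A job returns
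$$
Y_i=\lambda\theta+\gamma y_i+\sqrt\lambda\,Z_i .
$$
Suppose $(Z_i,\log T_i)$ is standard bivariate normal with correlation $\rho$.

Let $-e_k$ be the expected average of the $m$ smallest of $k$ independent standard normal variables. For fixed $r\in(0,1)$, we have $e_k\to\phi\{\Phi^{-1}(r)\}/r>0$.

**Theorem 3.2.** *Fix $r\in(0,1)$ and $\epsilon\in[0,1)$.*

*(a) ADDA has a unique stationary distribution $\mu$. Its bias in posterior standard deviations is*
$$
\sqrt{k\gamma}\,(E_\mu\theta-\bar y)=-\frac{(1-\epsilon)r}{p}\,e_k\,\rho\sqrt{\frac{k\lambda}{\gamma}} .
$$

*(b) Let $k\to\infty$, with $\lambda\ge1/2$ and $|\rho|\le1/2$ allowed to vary. The total variation distance between the $\theta$-marginals of $\mu$ and $\Pi$ tends to $0$ if $k\rho^2/\gamma\to0$, and to $1$ if $k\rho^2/\gamma\to\infty$.*

*(c) For every $k$, every $\lambda$ and every timing law, $\sigma^2_{\mathrm{sym}}(\theta-\bar y)\le6\,\sigma^2_{\mathrm{DA}}(\theta-\bar y)$.*

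Here $\iota=-\frac k2\log(1-\rho^2)$, which is of order $k\rho^2$. Part (b) therefore shows that the threshold in Theorem 2.2 is sharp. Any fixed nonzero correlation separates ADDA from the posterior once there are enough workers.

## 4 Discussion

Cancelling slow draws is a form of selection. Its effect is small when $\iota\ll p\gamma$, and can otherwise dominate the posterior uncertainty. A manager cannot remove it by scheduling alone while keeping the gain in speed, but workers that can replay their samplers can.

The results have three limitations. First, Theorem 2.3 concerns the law of the missing data, and its unfavorable timing laws are irregular and depend on $N$. It does not rule out learning one fixed timing law over a long run. Nor does it cover discrete blocks, or jobs carried over to later iterations. Second, Theorem 2.4(c) is informative only when the $\Delta_i$ have moderate fourth moments. It may be weak if rare values of single blocks drive the chain. Third, the examples use explicit cost models, and we report no hardware experiments. The size of $\iota$ on a given machine is an empirical question.

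## References

- Crank, K. and Fill, J. A. (2002). Interruptible exact sampling in the passive case. arXiv:math/0202136.
- De Sa, C., Olukotun, K. and Ré, C. (2016). Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8.
- Glynn, P. W. and Heidelberger, P. (1991). Analysis of parallel replicated simulations under a completion time constraint. *ACM Trans. Model. Comput. Simul.* 1.
- Guillin, A., Léonard, C., Wu, L. and Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* 144.
- Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.
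- Murray, L. M., Singh, S. S. and Lee, A. (2021). Anytime Monte Carlo. *Data-Centric Engineering* 2. arXiv:1612.03319.
- Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.
- Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya-Gamma latent variables. *J. Amer. Statist. Assoc.* 108. arXiv:1205.0310.
- Rao, V., Lin, L. and Dunson, D. B. (2016). Data augmentation for models based on rejection sampling. *Biometrika* 103.
- Reia, S. M. and Fontanari, J. F. (2026). Renewal bias in parallel simulations of absorbing processes. arXiv:2611.12692.
- Roy, V., Khare, K. and Hobert, J. P. (2024). The data augmentation algorithm. arXiv:2406.10464.
- Terenin, A., Simpson, D. and Draper, D. (2020). Asynchronous Gibbs sampling. *AISTATS*.
- Zappa, E., Holmes-Cerfon, M. and Goodman, J. (2018). Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.* 71.
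- Zhou, J., Khare, K. and Srivastava, S. (2021). Asynchronous and distributed data augmentation for massive data settings. arXiv:2109.08969.

## A Supplement

### A.1 Proof of Proposition 2.1

Under independence, $S$ is independent of $(D,Y)$, and invariance is immediate.

Conversely, suppose the product law is preserved. Applying the probability integral transform to the tagged run times, we may assume that they are uniform on $(0,1)$. Let $\psi$ be bounded with $E\psi(Y_1)=0$. Sets $S$ that omit $1$ or $2$ contribute nothing to $E\psi(D_1^+)\psi(D_2^+)$, since the old values are independent of each other and of the jobs. For each remaining set, condition on the smallest run time outside it. This gives
$$
0=(1-\epsilon)\binom{k-2}{m-2}\int_0^1\big(E[\psi(Y_1);T_1\le\tau]\big)^2\,\tau^{m-2}(k-m)(1-\tau)^{k-m-1}\,d\tau .
$$
The squared factor is continuous in $\tau$, so it vanishes identically. As $\psi$ is arbitrary, $Y_1$ and $T_1$ are independent. ∎

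### A.2 Proof of Theorem 2.2

Under both $\mu$ and $\Pi$, the law of $\theta$ given $D$ is $\pi(\cdot\mid D)$. It therefore suffices to compare the $D$-marginals.

We first check that $\mu\ll\Pi$. The values of all jobs in the first $N$ iterations, including cancelled jobs, have a joint density. Once every block has been refreshed, $D^{(N)}$ is one of finitely many selections from these values. Hence a $\Pi$-null set has $\mu$-measure at most $k(1-p)^N$ for every $N$. Put $u=(d\mu/d\Pi)^{1/2}$.

Let $K'$ be the kernel of the $D$-chain of ADDA. Let $K$ be the kernel obtained by making $Y_i$ and $T_i$ independent given $\theta$, with unchanged marginals. Run times matter only in races, so the data processing inequality gives
$$
\mathrm{KL}\{K'(D,\cdot)\,\|\,K(D,\cdot)\}\le\iota':=(1-\epsilon)\iota .
$$
Let $u_N$ be $u$ clipped to $[1/N,N]$. The variational formula for relative entropy gives $K'\log u_N\le\iota'+\log Ku_N$. Integrate against $\mu=\mu K'$ and apply Jensen's inequality to get
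$$
e^{-\iota'}\le\int\frac{Ku_N}{u_N}\,u^2\,d\Pi\le\int u\,(Ku+N^{-1})\,d\Pi+\int_{u>N}u^2\,d\Pi .
$$
Letting $N\to\infty$ yields $\langle u,(I-K)u\rangle\le1-e^{-\iota'}\le\iota'$.

Under $K$, the set $S$ is independent of the old and new values given $\theta$. Let $u=\sum_Bu_B$ be the Hoeffding decomposition under $\prod_if_i(\cdot\mid\theta)$. Then
$$
\langle u,(I-K)u\rangle=E\sum_{B\ne\emptyset}P(S\cap B\ne\emptyset\mid\theta)\,E(u_B^2\mid\theta)\ge p\,E\operatorname{Var}(u\mid\theta)\ge p\gamma\operatorname{Var}u .
$$
Finally, since $\|u\|_2=1$,
$$
\|\mu-\Pi\|_{\mathrm{TV}}\le\tfrac12\|u-1\|_2\|u+1\|_2=(\operatorname{Var}u)^{1/2}.
$$
Combining the last three bounds proves the theorem. ∎

### A.3 Proof of Theorem 2.3

We construct a random timing law that the scheme cannot distinguish from the harmless one.

**The construction.** Take finite partitions of the parameter space and of each block space, indexed by $\ell$, which refine as $\ell$ grows and eventually separate any two points. Give each cell of each block space an independent *label* with law $F$. Write $L_i(y)$ for the label of the cell containing $y$ in the $i$th block space. Independently mark each parameter cell *active* with probability $a$.

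If $\theta$ lies in an active cell, set $T_i=L_i(Y_i)$. Otherwise draw $T_i\sim F$ independently of $Y_i$. Run the scheme for $N$ iterations under this timing law, and let $\mathbf L=(L_i(D_i^{(N)}))_{i\le k}$.

For comparison, run the scheme under $P_0$, and independently mark each iteration active with probability $a$. Let $U_1,\dots,U_k\sim F$ be independent of each other and of everything else. If $D_i^{(N)}$ came from a job in an active iteration, let $L_i^*$ be that job's run time. Otherwise let $L_i^*=U_i$.

We claim that the law of $\mathbf L$ converges in total variation to that of $\mathbf L^*$ as $\ell\to\infty$. Generate each job's value when the job starts, and reveal labels and marks only when they are needed. Say that a *collision* occurs if a block value or parameter value falls in the same cell as an earlier one, counting initial values.

Until the first collision, every label and mark consulted is new. The run can therefore be coupled to agree with the marked $P_0$ run up to that point. If no collision occurs, the labels of initial values and of values from inactive iterations are still unrevealed at the end. Those needed for $\mathbf L$ can be taken to be the $U_i$. The $P_0$ run involves finitely many values, which are almost surely distinct by nonatomicity. Its collision probability thus tends to zero, proving the claim.

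If $D^{(N)}$ were replaced by a draw from $\Pi$ independent of the labels, then $\mathbf L$ would have law $F^{\otimes k}$. For each realization of the labels and marks, this replacement changes the law by at most $\delta_N$. Hence
$$
\|\operatorname{Law}(\mathbf L^*)-F^{\otimes k}\|_{\mathrm{TV}}\le\delta_N . \tag{2}
$$
Let $\mathcal A=\{W_N\le\tau,\ |S_N|\ge m\}$.

**Part (a).** Take $a=1$ and $N=1$. On $\mathcal A$, we have $L_i^*\le\tau$ for all $i\in S_1$, and at most $k-m$ coordinates remain. By (2),
$$
F(\tau)^k=P\big(\max_iL_i^*\le\tau\big)\ge P_0(\mathcal A)\,F(\tau)^{k-m}.
$$
This proves (a) when $F(\tau)>0$. If $F(\tau)=0$, no job finishes by time $\tau$ and $P_0(\mathcal A)=0$.

**Part (b).** Take $a=1/2$ and put $q=1-F(\tau)$. Let $X=\#\{i:L_i^*>\tau\}$. Let $X_1$ and $X_0$ be its values when iteration $N$ is marked active and inactive, with everything else held fixed. On $\mathcal A$,
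$$
X_0-X_1=\#\{i\in S_N:U_i>\tau\}.
$$
By Chebyshev's inequality, this is below $mq/2$ with conditional probability at most $4/(mq)$. Otherwise one of $X_0,X_1$ is at least $mq/4$ away from $kq$. The last mark is an independent fair coin, so
$$
P(|X-kq|\ge mq/4)\ge\tfrac12P_0(\mathcal A)-\frac2{mq}.
$$
Under $F^{\otimes k}$, the same event has probability at most $16kq/(mq)^2=16/(r^2kq)$. Now apply (2) and $2/(mq)\le2/(r^2kq)$. ∎

### A.4 Proof of Theorem 2.4

Start from $(D,\theta)\sim\Pi$. Put $X_i=(D_i,T_i')$ and $X_i^*=(Y_i,T_i)$, tags included. Given $\theta$, these $2k$ variables are independent, and $X_i$ has the same law as $X_i^*$. Let $S$ be the accepted set, and let $K$ now denote the operator of the $D$-chain of Algorithm 1.

**Part (a).** Let $\mathcal G$ be generated by $\theta$, $S$ and $(X_i,X_i^*)_{i\notin S}$. For a fixed set $A$, put $R_*=\min_{i\notin A}R_i$, with $\min\emptyset=\infty$. Then
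$$
\{S=A\}=\{M=|A|\}\cap\bigcap_{i\in A}\big(\{T_i<R_*\}\cap\{T_i'<R_*\}\big).
$$
Given $\theta$ and the variables outside $A$, this is a product event that restricts $X_i$ and $X_i^*$ in the same way. Hence $D$ and $D^+$ are independent and identically distributed given $\mathcal G$.

It follows that $(D^+,\theta)\sim\Pi$, and the P step preserves this law. It also follows that
$$
\langle u,Kv\rangle=E\big[E\{u(D)\mid\mathcal G\}\,E\{v(D)\mid\mathcal G\}\big].
$$
Thus $K$ is self-adjoint and positive semidefinite, with Dirichlet form
$$
\mathcal E(u)=\langle u,(I-K)u\rangle=E\operatorname{Var}\{u(D)\mid\mathcal G\}. \tag{3}
$$
The event $M=k$ contributes $k^{-1/3}E\operatorname{Var}(u\mid\theta)$ to (3), which gives the gap.

**Part (b).** Let $N_\tau=\#\{i:R_i>\tau\}$. Then $W>\tau$ exactly when $M\ge k-N_\tau+1$. Since $T_i'$ has the law of $T_i$, Jensen's inequality gives
$$
P(W>\tau)=E(N_\tau/k)^{1/3}\le\{2\bar F(\tau)\}^{1/3}.
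$$
Put $b^4=k^{-1}\sum_iET_i^4$. By Markov's inequality,
$$
EW\le\int_0^\infty\min\{1,(2b^4/\tau^4)^{1/3}\}\,d\tau=4\cdot2^{1/4}b\le5b .
$$

**Part (c).** We condition on each pair $\{X_i,X_i^*\}$ while hiding which member is the old one. Let $s_1,\dots,s_k$ be independent fair signs. Set $(\xi_i^+,\xi_i^-)=(X_i,X_i^*)$ if $s_i=1$, and swap the two otherwise. Let $\mathcal H$ be generated by $\theta$ and all $\xi_i^\pm$.

By exchangeability, $s$ is uniform and independent of $(\mathcal H,M)$. Every $R_i$ is $\mathcal H$-measurable, so $S$ is determined by $\mathcal H$ and $M$. The numbers $q_i=P(i\in S\mid\mathcal H)$ are a permutation of $(j/k)^{1/3}$, $j=1,\dots,k$. In particular,
$$
\sum_iq_i^{-2}\le3k . \tag{4}
$$

Given $\mathcal H$, any $u(D)$ is a function of $s$. Expand it as $\sum_B\hat u(B)\prod_{i\in B}s_i$, with $\mathcal H$-measurable coefficients. The $\sigma$-field generated by $\mathcal H$, $M$ and $(s_i)_{i\notin S}$ contains $\mathcal G$. Hence (3) gives
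$$
\mathcal E(u)\ge E\sum_B\hat u(B)^2\,1\{B\cap S\ne\emptyset\}\ge E\sum_{B\ne\emptyset}q_{\max B}\,\hat u(B)^2 . \tag{5}
$$

Flipping all signs exchanges $D$ and $Y$, which are independent copies given $\theta$. As $\varphi=(I-K_0)h$,
$$
\langle\varphi,u\rangle=\tfrac12E\big[\{h(D)-h(Y)\}\{u(D)-u(Y)\}\big]=2E\sum_{|B|\text{ odd}}\hat h(B)\hat u(B).
$$
Flipping $s_i$ alone replaces $D_i$ by $Y_i$. Using this as the redraw that defines $\Delta_i$, we have $4\sum_{B\ni i}\hat h(B)^2=E(\Delta_i^2\mid\mathcal H)$. Two applications of the Cauchy–Schwarz inequality, with (5) and then (4), give
$$
\langle\varphi,u\rangle^2\le4\,\mathcal E(u)\,E\sum_{B\ne\emptyset}\frac{\hat h(B)^2}{q_{\max B}}\le\mathcal E(u)\,E\sum_i\frac{\Delta_i^2}{q_i}\le\mathcal E(u)\Big(3k\sum_iE\Delta_i^4\Big)^{1/2}.
$$
By (a) we may take $u=(I-K)^{-1}\varphi$, for which $\mathcal E(u)=\langle\varphi,u\rangle$. Therefore
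$$
\langle\varphi,(I-K)^{-1}\varphi\rangle\le\Big(3k\sum_iE\Delta_i^4\Big)^{1/2}.
$$

In stationarity, $(D^{(1)},\theta^{(0)})\sim\Pi$, and $\theta^{(1)},\theta^{(2)},\dots$ depend on the past only through $D^{(1)}$. The lag-$t$ autocovariance of $g(\theta)$ is thus $\langle\varphi,K^{t-1}\varphi\rangle$ for $t\ge1$. Summing gives
$$
\sigma^2_{\mathrm{sym}}(g)=\operatorname{Var}g+2\langle\varphi,(I-K)^{-1}\varphi\rangle,
$$
which proves (c). The same identity with $K_0$ gives the equality in (1). ∎

### A.5 Proof of Corollary 2.5

Let $Q$ be the operator of the parent's $\theta$-chain, and put $G=\sum_{t\ge0}Q^tg$. Then $h=E(G\mid D)$.

The operator $Q^t-\Pi$ has norm at most $(1-\gamma)^t$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^8$ is at most $2^{3/4}(1-\gamma)^{t/4}$. Summing gives $\|G\|_8\le7\|g\|_8/\gamma$.

Factor the difference of the two P-step densities into the difference and the sum of their square roots. The Cauchy–Schwarz inequality gives
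$$
\Delta_i^2\le2H_i^2\{\pi(G^2\mid D)+\pi(G^2\mid D^{[i]})\}.
$$
Both $D$ and $D^{[i]}$ have law $\Pi$, so $E\Delta_i^4\le16(EH_i^8)^{1/2}\|G\|_8^4$. Hence $(k\sum_iE\Delta_i^4)^{1/2}\le4\kappa\|G\|_8^2$. The result follows from Theorem 2.4(c), since $2\sqrt3\cdot4\cdot49<700$. ∎

### A.6 Proof of Theorem 3.1

**Quick draws.** We use two facts from Polson et al. (2013, Section 4). A proposal is accepted with probability above $0.99$. The density of $J=4\omega$ is
$$
\cosh(\beta/2)\,e^{-\beta^2x/8}\sum_{l\ge0}(-1)^l\pi(l+\tfrac12)e^{-(l+1/2)^2\pi^2x/2},
$$
and the terms decrease in absolute value for $x>0.64$.

For such $x$, the ratio of the second term to the first has absolute value $3e^{-\pi^2x}<0.006$. The density therefore lies between $0.994$ and $1$ times $\frac\pi2\cosh(\beta/2)e^{-cx}$, where $c=(\pi^2+\beta^2)/8<1.359$.

By exponential tilting, $P(J>0.64)$ decreases in $|\beta|$. Integrating the lower bound at $|\beta|=1$ shows that it exceeds $0.54$. Thus a draw is quick with probability above $0.53$. A quick draw has the law of $\omega$ given $J>0.64$. Its variance is bounded, and its mean is at least
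$$
\tfrac14(0.64+0.994/1.359)>0.342 .
$$
These bounds are uniform in $\beta\in[-1,1]$.

**Inconsistency.** Condition on the last $j$ iterations up to $t_k$ being races, an event of probability $(1-\epsilon)^j$. Since $r\le1/2$, each race contains at least $m$ quick draws with probability tending to one. The accepted values are then independent quick draws, and their sum is at least $k\{0.342r-o_P(1)\}$.

After $l$ of these races, let $x_i$ be the current $\omega_i$ if block $i$ has been refreshed during them, and zero otherwise. Put $w_l=k^{-1}\sum_ix_i$, so that $w_0=0$. The next set $S$ is a uniform $m$-subset independent of the past. Hence $k^{-1}\sum_{i\notin S}x_i$ has conditional mean $(1-r)w_l$ and conditional variance at most $k^{-2}\sum_ix_i^2$. This is $O_P(1/k)$, because the nonzero $x_i$ come from at most $jk$ jobs with bounded second moments. It follows that
$$
w_{l+1}\ge(1-r)w_l+0.342r-o_P(1).
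$$
As $(1-r)^j\le e^{-5}$, we obtain $\bar\omega\ge w_j>0.339$ with probability tending to one.

The P step draws from $N\{(\bar y-\frac12)/\bar\omega,\ 1/(k\bar\omega)\}$ truncated to $[-1,1]$. Almost surely, $\bar y-\frac12\to\frac12\tanh(\beta_0/2)\in(0,\beta_0/4)$. With probability tending to one, the normal mean thus lies in $(0,0.74\beta_0)$ and the variance is $O(1/k)$. This proves the first claim.

**The bound on $\kappa$.** The P-step laws form an exponential family in $\Omega=\sum_i\omega_i$. Its Fisher information is
$$
\operatorname{Var}(\beta^2/2\mid\Omega)\le\operatorname{Var}(\beta\mid\Omega)\le\min(1,1/\Omega).
$$
Let $\omega_i'$ be the redrawn value and $\Omega_{-i}=\Omega-\omega_i$. Integrating the derivative of the root density along the family gives
$$
H_i\le\tfrac12|\omega_i-\omega_i'|\min(1,\Omega_{-i}^{-1/2}).
$$
Given $\beta$, the two factors are independent and the first has a bounded eighth moment. Moreover, $\Omega_{-i}$ stochastically dominates $0.16$ times a $\mathrm{Binomial}(k-1,1/2)$ variable. Hoeffding's inequality then gives $EH_i^8=O(k^{-4})$, so $\kappa=O(1)$. ∎

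### A.7 Proof of Theorem 3.2

Subtracting $\bar y$ from $\theta$ and $\gamma y_i+\lambda\bar y$ from $D_i$, we may assume that all $y_i=0$.

**Part (a).** The pair $(S,Z)$ is independent of the current state. Drive two copies of the $D$-chain with the same randomness. Their difference $d$ is unchanged outside $S$ and becomes $\lambda\bar d$ on $S$. Hence $E\|d\|^2$ contracts by the factor $1-p(1-\lambda^2)$ at each step. There is therefore a unique stationary distribution. The stationary process is a square-integrable function of the past randomness, and it is exchangeable in the blocks.

Let $(r_t,z_t)=(r,-\rho e_k)$ if the step from $t$ to $t+1$ is a race, and $(r_t,z_t)=(1,0)$ otherwise. Let $c_t$ be the conditional mean of $D_1^{(t)}$ given the types of all iterations. It depends only on earlier types, and
$$
c_{t+1}=(1-\gamma r_t)c_t+\sqrt\lambda\,r_tz_t . \tag{6}
$$
Taking expectations gives $E_\mu\theta=-(1-\epsilon)r\sqrt\lambda\,\rho e_k/(p\gamma)$, which proves (a).

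**Part (b).** Convergence to zero follows from Theorem 2.2. For the other limit, we show that $|c_t|\sqrt{k\gamma}$ diverges while $(\theta^{(t)}-c_t)\sqrt{k\gamma}$ stays bounded in probability.

By (6), $c_t=-\sqrt\lambda\,\rho e_kV_t/\gamma$, where
$$
1\ge V_t\ge r\gamma\sum_{l\ge0}(1-\gamma)^lI_l
$$
and the $I_l$ are the independent $\mathrm{Bernoulli}(1-\epsilon)$ race indicators of past iterations. The lower bound has mean $r(1-\epsilon)$ and variance at most $\gamma$. Since $\gamma\le1/2$, it is also at least $r\gamma2^{-L}$, where $L$ is the first index with $I_L=1$. The first fact handles subsequences with $\gamma\to0$, and the second handles those with $\gamma$ bounded below. Thus $1/V_t$ is bounded in probability, and $|c_t|\sqrt{k\gamma}\to\infty$ in probability when $k\rho^2/\gamma\to\infty$.

Drop the index $t$, writing $c$ and $c^+$ for consecutive conditional means. Put
$$
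a=E(\bar D-c)^2,\qquad b=E(D_1-c)^2,\qquad v=b-a=E\Big\{\frac1k\sum_i(D_i-\bar D)^2\Big\}.
$$
Since $c^+$ is a conditional mean, stationarity gives $b\le E(D_1^+-c)^2$. If $1\in S$, then $D_1^+-c=\lambda(\theta-c)+(\sqrt\lambda Z_1-\gamma c)$. The cross term has mean zero, and $|\gamma c|\le e_k$. Hence
$$
b\le(1-p)b+p(a+1)+2+2e_k^2 .
$$
So $v\le1+(2+2e_k^2)/p$, which is bounded.

Next,
$$
\bar D^+-c^+=(1-\gamma r_t)(\bar D-c)-\frac1k\sum_{i\in S}(D_i-\bar D)+r_t\lambda(\theta-\bar D)+\frac{\sqrt\lambda}k\sum_{i\in S}(Z_i-z_t).
$$
The last three terms have mean zero given $D$ and the iteration types. Their second moments are at most $v/k$, $1/k$ and $1/k$. The first bound comes from the variance formula for sampling without replacement, and the second from the P step.

For the third, write $Z_i=\rho\log T_i+\sqrt{1-\rho^2}\,\eta_i$ with independent standard normal $\eta_i$. The sum of the $m$ smallest coordinates of a vector is $\sqrt m$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\sum_{i\in S}Z_i\le m$ in a race. In other iterations this variance is $k$.

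Consequently $a\le(1-\gamma r)a+3(v+2)/k$, and
$$
E(\theta-c)^2=a+\frac1k=O\Big(\frac1{k\gamma}\Big).
$$
Thus $|\theta|\sqrt{k\gamma}\to\infty$ in probability under $\mu$. Under $\Pi$, $\theta\sqrt{k\gamma}$ is standard normal, so the distance tends to one.

**Part (c).** For $g=\theta$ we have $h=\bar D/\gamma$ and $\Delta_i\sim N\{0,2\lambda/(k\gamma)^2\}$. Equation (1), which holds with equality here, and Theorem 2.4(c) give
$$
\sigma^2_{\mathrm{DA}}(g)=\frac1{k\gamma}+\frac{2\lambda}{k\gamma^2},\qquad\sigma^2_{\mathrm{sym}}(g)\le\frac1{k\gamma}+\frac{12\lambda}{k\gamma^2}\le6\,\sigma^2_{\mathrm{DA}}(g).
$$
This completes the proof. ∎
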